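# Column-Wise Independence of Variational Bayesian Matrix Factorization at All Sample Sizes Characterizes Gaussian White Noise among Priors with Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakajima, Sugiyama and Babacan proved that fully-observed variational Bayesian matrix factorization (VBMF) with Gaussian priors has a column-wise independent global solution. We show that this property characterizes the prior. Keep the loadings Gaussian, and let the score columns be independent copies of the first $M$ terms of a random sequence with bounded finite-dimensional densities. Then column-wise independence is harmless for all data, all noise and loading variances, and all $M$ above the data dimension if and only if the sequence is Gaussian white noise.

Isotropy is therefore not enough. Under a flat loading prior and any non-degenerate Gaussian scale mixture with bounded density, a single singular value above the detection threshold prevents VBMF from pruning any column. We also give examples in which the free energy lost by column-wise independence is at least linear in the number of columns, or is unbounded at a fixed matrix size.

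## 1 Introduction

Variational Bayesian matrix factorization (VBMF) approximates the posterior of two factor matrices by a distribution under which they are independent [1, 4]. A cheaper variant, simpleVBMF, makes all their columns independent as well [10]. For Gaussian priors and a fully observed matrix, simpleVBMF has an analytic global solution [9]. Nakajima, Sugiyama and Babacan [7] proved that this solution is also optimal for VBMF; the complete proof is in [8]. A related result holds for linear variational autoencoders [5].

Column-wise independence is also used with non-Gaussian priors [15], so it matters how far this theorem extends. Its authors explain it by the independent Gaussian prior and the decomposition of the data into orthogonal components. They name structured sparsity and priors correlated over rows as future directions. The closest negative result we know is that of Ilin and Valpola [2], who showed that factorized posteriors favor orthogonal mixing vectors in independent component analysis (see also [14]). That effect concerns priors with preferred directions in sample space. It leaves open isotropic priors, such as the multivariate Student-$t$ prior obtained by integrating out a column variance.

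In this paper, we keep the prior on the loadings Gaussian and determine exactly which score priors preserve the theorem at all sample sizes, among those that come from one random sequence with bounded densities. Only Gaussian white noise does. Non-isotropic priors fail by a dimension count. Isotropic scale mixtures fail because, under a flat loading prior, a pruned column is unstable as soon as any signal is detected. We then give two examples with quantitative lower bounds on the loss.

## 2 Formulation

This section defines the model and the two approximations, and establishes the properties of their solutions that we need.

### 2.1 Probabilistic Matrix Factorization

Let $Y\in\mathbb R^{L\times M}$ be fully observed. The scores $A=(a_1,\dots,a_H)\in\mathbb R^{M\times H}$ and loadings $B=(b_1,\dots,b_H)\in\mathbb R^{L\times H}$ follow the model
$$p(Y|A,B)\propto e^{-\frac12\|Y-BA^\top\|^2},\qquad p(A)=\prod_{h=1}^H\phi(a_h),\qquad p(B)\propto e^{-\frac12\operatorname{tr}(B\Lambda B^\top)}.$$
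Here $\phi$ is a density on $\mathbb R^M$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_H)$. We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|$ for the determinant, and $\langle\cdot\rangle$ for expectation.

A model with noise variance $\sigma^2$ and loading variances $c_{b_h}^2$ takes this form after dividing $Y$ and $B$ by $\sigma$, with $\lambda_h=\sigma^2/c_{b_h}^2$. We also allow the flat prior $\Lambda=0$.

We call $\phi$ *isotropic* if it is invariant under orthogonal transformations. It is a *scale mixture* if
$$\phi(a)=\int_{(0,\infty)}\mathcal N_M(a;0,cI)\,\nu(dc)$$
for a probability measure $\nu$. In that case $C=\operatorname{diag}(c_1,\dots,c_H)$ denotes the latent column variances. They are integrated out, and are not given a separate variational factor.

### 2.2 Variational Bayesian Approximation

VBMF minimizes the free energy over distributions $r(A)r_B(B)$. Put
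$$\hat A=\langle A\rangle,\quad G=\langle A^\top A\rangle,\quad \hat B=\langle B\rangle,\quad K=\langle B^\top B\rangle=\hat B^\top\hat B+S.$$
Given $\hat B$ and $S\succ0$, the entropy of $r_B$ is maximized by independent Gaussian rows with covariance $S/L$. Up to a constant, the free energy is therefore
$$F=\mathrm{KL}(r\|p)-\tfrac L2\log|S|+\tfrac12\|Y\|^2-\operatorname{tr}(Y^\top\hat B\hat A^\top)+\tfrac12\operatorname{tr}\{(G+\Lambda)K\},\tag{1}$$
where $p=p(A)$ and $r$ has finite second moments. Let $F^{\rm VB}$ be its infimum. A *global solution* is a minimizer $(r,\hat B,S)$, and its *estimate* is $\hat B\hat A^\top$.

For fixed $(\hat B,S)$, set $\Theta=Y^\top\hat B$ and
$$q(A)=Z^{-1}p(A)\exp\{\operatorname{tr}(\Theta^\top A)-\tfrac12\operatorname{tr}(AKA^\top)\}.\tag{2}$$
Then
$$F=\Phi(\hat B,S)+\mathrm{KL}(r\|q),\qquad \Phi=\tfrac12\|Y\|^2-\tfrac L2\log|S|+\tfrac12\operatorname{tr}(\Lambda K)-\log Z.\tag{3}$$
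For fixed $r$, the unique minimizer is
$$\hat B=Y\hat A(G+\Lambda)^{-1},\qquad S=L(G+\Lambda)^{-1},\tag{4}$$
and the minimum is, up to a constant,
$$\Psi(r)=\mathrm{KL}(r\|p)+\tfrac L2\log|G+\Lambda|-\tfrac12\operatorname{tr}\{Y\hat A(G+\Lambda)^{-1}\hat A^\top Y^\top\}.\tag{5}$$
Every global solution satisfies $r=q$ and Eq.(4).

### 2.3 SimpleVB Approximation

We call $(r,\hat B,S)$ *column-wise independent* if $r$ is a product over columns and $S$ is diagonal. Let $F^{\rm simple}$ be the infimum of (1) under this constraint, and define the loss
$$\Delta=F^{\rm simple}-F^{\rm VB}\ge0.$$
Theorem 1 of [7] gives $\Delta=0$ when $\phi=\mathcal N_M(0,cI)$ and $\Lambda\succ0$.

**Lemma 1** *Assume either (a) $\Lambda\succ0$, or (b) $\Lambda=0$, $M>L$, and $\phi$ is a scale mixture with $\langle c^{-L/2}\rangle_\nu<\infty$. Then a global solution exists, and $\Delta=0$ if and only if some global solution is column-wise independent. At such a solution, $K$, $\hat A^\top\hat A$ and $\hat B^\top\hat B$ are diagonal.*

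(Proof) The function $\Phi$ is continuous on $\{S\succ0\}$. We first show that its sublevel sets are compact. In case (a), this follows from $\Phi\ge-\frac L2\log|S|+\frac12\operatorname{tr}(\Lambda K)$.

In case (b), let $W$ denote $e^{-\Phi}$ for the standard Gaussian score prior. Gaussian integration gives
$$W(\hat B,S)\le|S|^{L/2}|I+K|^{-M/2}.$$
Thus $W\le1$, and $W\to0$ as $(\hat B,S)$ leaves every compact set. Since
$$e^{-\Phi}=\big\langle|C|^{-L/2}\,W(\hat BC^{1/2},C^{1/2}SC^{1/2})\big\rangle_{\nu^{\otimes H}},$$
dominated convergence gives the claim. A global solution therefore exists in both cases.

Suppose $\Delta=0$, and take a column-wise independent minimizing sequence. By Eq.(3), a subsequence of $(\hat B_n,S_n)$ converges to a minimizer of $\Phi$ with diagonal $S$, and $\mathrm{KL}(r_n\|q_n)\to0$. Scheffé's lemma and Pinsker's inequality give $r_n\to q$ in total variation, so $q$ is a product. The converse is immediate.

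At a column-wise independent global solution, Eq.(4) makes $G$ diagonal. Its off-diagonal entries are $\hat a_h^\top\hat a_{h'}$. Moreover, $\log(q/p)$ is $p$-almost everywhere a sum of functions of single columns. Its mixed differences
$$-K_{hh'}(a_h-a_h')^\top(a_{h'}-a'_{h'})$$
therefore vanish almost surely. As $\phi$ is a density, $K_{hh'}=0$ for $h\ne h'$. Finally, $\hat B^\top\hat B=K-S$. □

## 3 Characterization of the Gaussian Prior

In probabilistic PCA, $M$ is the number of samples. A score prior that is consistent under adding samples is the law of an infinite random sequence. This covers i.i.d. sparse or non-negative priors, time-series priors, and hierarchical priors.

**Theorem 1** *Fix $2\le H\le L$. Let $(x_1,x_2,\dots)$ be a random sequence such that $(x_1,\dots,x_M)$ has a density $\phi_M$ for every $M$, with $\phi_L$ bounded. Take $\phi=\phi_M$. Then $\Delta=0$ for all $M>L$, all $Y$ and all $\Lambda\succ0$ if and only if the $x_m$ are i.i.d. centered Gaussian.*

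The proof has two steps. We first show that $\Delta\equiv0$ forces isotropy, which leaves only scale mixtures. We then exclude every non-degenerate mixture by exhibiting a descent direction. Both steps work at a fixed matrix size.

### 3.1 Non-isotropic Priors

**Theorem 2** *Let $L,M,H\ge2$, and let $\phi$ be any non-isotropic density. For Lebesgue-almost every $(Y,\Lambda)$ with $\Lambda\succ0$, no global solution whose estimate has rank at least two is column-wise independent. Moreover, $\Delta>0$ almost everywhere on a nonempty open set of $(Y,\Lambda)$.*

(Proof) For $\omega=(\theta,\beta)\in\mathbb R^M\times(0,\infty)$, let
$$\phi_\omega(a)\propto\phi(a)\,e^{\theta^\top a-\beta\|a\|^2/2}.$$
Its mean $m(\omega)$ and second moment $\alpha(\omega)=\langle\|a\|^2\rangle$ are real analytic. The Jacobian $\partial m/\partial\theta$ is its covariance matrix, which is positive definite.

Let $\mathcal P$ be the set of $\omega$ where $\theta$ and $m(\omega)$ are linearly dependent. If $\mathcal P$ were the whole space, the log-normalizer would have a radial gradient in $\theta$, and so would be constant on spheres. Uniqueness of the Laplace transform would then make $\phi$ isotropic. Hence $\mathcal P$ lies in the zero set of a nonzero analytic function. It is thus covered by countably many smooth manifolds of dimension $M$.

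Write $m_h=m(\omega_h)$, and consider
$$\mathcal V=\{(\omega_1,\omega_2):\ m_1^\top m_2=\theta_1^\top m_2=\theta_2^\top m_1=0\}\subset\mathbb R^{2M+2}.$$
Where $\omega_1\notin\mathcal P$, the first two constraints have linearly independent gradients in $\theta_2$. They define a manifold of dimension $2M$. The case $\omega_2\notin\mathcal P$ is symmetric, and the rest of $\mathcal V$ lies in $\mathcal P\times\mathcal P$. So $\mathcal V$ is covered by countably many manifolds of dimension $2M$.

Now take a column-wise independent global solution whose estimate has rank at least two. Two columns, say $h=1,2$, have $\hat a_h\neq0$ and $\hat b_h\ne0$. By Lemma 1 and Eq.(2), $a_h$ has law $\phi_{\omega_h}$ with $\omega_h=(Y^\top\hat b_h,K_{hh})$. Put $d_h=\alpha(\omega_h)+\lambda_h$, and write $\hat b_h=n_hu_h$ with $n_h>0$ and $\|u_h\|=1$. Then $u_1\perp u_2$ and $m_1\perp m_2$ by Lemma 1, and Eq.(4) gives
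$$Ym_h=d_hn_hu_h,\qquad Y^\top u_h=\theta_h/n_h,\qquad\beta_h=n_h^2+L/d_h.$$
It follows that $(\omega_1,\omega_2)\in\mathcal V$, that $\theta_h^\top m_h=d_hn_h^2>0$, and that $d_h=(\theta_h^\top m_h+L)/\beta_h$. In particular, $d_h$, $n_h$ and $\lambda_h$ are smooth functions of $\omega_h$. Also,
$$Y=\sum_{h=1}^2u_h\theta_h^\top/n_h+Y',\qquad u_h^\top Y'=0,\quad Y'm_h=0\quad(h=1,2).$$

The orthonormal pair $(u_1,u_2)$ has $2L-3$ degrees of freedom. The matrix $Y'$ lies in a smoothly varying space of dimension $(L-2)(M-2)$. Thus $(Y,\lambda_1,\lambda_2)\in\mathbb R^{LM+2}$ lies in countably many smooth images of manifolds of dimension
$$2M+(2L-3)+(L-2)(M-2)=LM+1.$$
This is a null set. Taking the union over pairs of columns proves the first claim.

For the second claim, choose $A_0$ in the support of $p$ and a matrix $B_0$ such that $Y_0=B_0A_0^\top$ has second singular value $\gamma_2>0$. Let $Y=tY_0$ and $\Lambda=t^{-2}I$. Take $\hat B=tB_0$, $S=I$, and let $r$ be $p$ conditioned on a small enough ball around $A_0$. This gives $F\le t^2\gamma_2^2/4+O(1)$.

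In contrast, any trial whose estimate has rank at most one satisfies
$$F\ge\tfrac12t^2\gamma_2^2+\min_S\{-\tfrac L2\log|S|+\tfrac12\operatorname{tr}(\Lambda S)\}=\tfrac12t^2\gamma_2^2-O(\log t).$$
Fix $t$ large. Both bounds vary continuously with $(Y,\Lambda)$, so on a neighborhood all global solutions have rank at least two. The first claim and Lemma 1 finish the proof. □

### 3.2 Scale Mixtures

We call column $h$ *pruned* if, under $r$, $a_h$ has mean zero and is independent of the other columns. This is the state of the discarded components in the Gaussian solution of [7].

**Theorem 3** *Let $M>L$ and $\Lambda=0$. Let $\phi$ be a scale mixture such that $\nu$ is not a point mass and $\langle c^{-L/2}\rangle_\nu<\infty$. Let $R$ be the number of singular values of $Y$ exceeding $\sqrt M$. Then every global solution has $\operatorname{rank}\hat A\le R$, and the following hold.*

1. *If $R=0$, then $\Delta=0$.*
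2. *If $R\ge1$, then no global solution has a pruned column.*
3. *If $1\le R<H$, then $\Delta>0$. This remains true for all sufficiently small $\Lambda\succ0$.*

The idea is that uncertainty about the scales adds posterior variance along the signal direction. A pruned column can lower the free energy by correlating with this fluctuation.

(Proof) Fix a global solution. By Eq.(2), $r$ is a mixture over $C$, with mixing law equivalent to $\nu^{\otimes H}$. Given $C$, the matrix $A$ has mean $\Theta\Sigma_C$ and independent Gaussian rows with covariance
$$\Sigma_C=(C^{-1}+K)^{-1}\preceq K^{-1}.$$
In particular, $A$ has moments of all orders. With $\bar\Sigma=\langle\Sigma_C\rangle$, we have
$$\hat A=\Theta\bar\Sigma,\qquad\Theta=Y^\top Y\hat AG^{-1}.$$

Let $\Pi=\hat AG^{-1}\hat A^\top$. Since $G\succ\hat A^\top\hat A$, we have $0\preceq\Pi\prec I$. The product $Y^\top Y\Pi=\Theta\bar\Sigma\Theta^\top$ is symmetric, so $Y^\top Y$ and $\Pi$ have a common orthonormal eigenbasis. Let $x$ be a basis vector, with $Y^\top Yx=\gamma^2x$ and $\Pi x=\rho x$. Put $w=G^{-1}\hat A^\top x$. Then
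$$\Theta^\top x=\gamma^2w,\qquad\langle Aw\rangle=\rho x,\qquad\langle\|Aw\|^2\rangle=\rho.\tag{6}$$

Suppose $\rho>0$. Then $\hat A^\top x=\gamma^2\bar\Sigma w$ is nonzero, so $\gamma\ne0$ and $w\ne0$. Evaluating $x^\top Y^\top Y\Pi x$ in two ways gives $w^\top\bar\Sigma w=\rho/\gamma^2$. The law of total variance applied to $Aw$ yields
$$\rho-\rho^2\ge M\,w^\top\bar\Sigma w+\operatorname{Var}(x^\top\Theta\Sigma_Cw)=\frac{M\rho}{\gamma^2}+\gamma^4\operatorname{Var}(w^\top\Sigma_Cw).$$
The last variance is positive. Indeed, if $c<c'$ lie in the support of $\nu$, then $cI$ and $c'I$ lie in the support of $C$, and $\Sigma_{cI}\prec\Sigma_{c'I}$. Hence $\rho>0$ implies
$$\gamma^2(1-\rho)>M.\tag{7}$$
This proves $\operatorname{rank}\hat A=\operatorname{rank}\Pi\le R$.

*Part 1.* If $R=0$, then $\hat A=0$ and $\hat B=0$. At $\hat B=0$,
$$e^{-\Phi}\propto|S|^{L/2}\big\langle|C|^{-M/2}|C^{-1}+S|^{-M/2}\big\rangle_{\nu^{\otimes H}}.$$
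The $h$-th Cholesky pivot $s_h$ of $S$ is the minimum of $y^\top Sy$ over vectors with $y_h=1$ and all later coordinates zero. The $h$-th pivot of $C^{-1}+S$ is therefore at least $c_h^{-1}+s_h$. So replacing $S$ by $\operatorname{diag}(s_1,\dots,s_H)$ does not increase $\Phi$, and it makes $q$ a product.

*Part 2.* Choose a basis vector $x$ with $\gamma^2>M$. Inequality (7) then holds whether or not $\rho>0$.

Suppose column $H$ is pruned. Then $G$, $S$ and $K$ are block diagonal, $\hat b_H=0$, and $w_H=0$. The law of $a_H$ is $\phi_0\propto\phi\,e^{-\beta\|a\|^2/2}$ with $\beta=L/G_{HH}$. This is a scale mixture with variances $\tilde c=c/(1+\beta c)\le1/\beta$. Its covariance is $vI$, where $v=G_{HH}/M$.

The residual $z=x-Aw$ depends only on the other columns. By Eq.(6) and the definition of $w$,
$$\langle z\rangle=(1-\rho)x,\qquad\langle\|z\|^2\rangle=1-\rho,\qquad\langle A^\top z\rangle=0.$$
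Define $r_t$ by keeping the law of the other columns, and drawing $a_H$ conditionally from the density proportional to $\phi_0(a)e^{tz^\top a}$.

The log moment generating function of $\phi_0$ is $\log\langle e^{\tilde c\|\theta\|^2/2}\rangle$, and $\tilde c$ is bounded. Therefore, uniformly in $\theta$, the tilt of $\phi_0$ by $e^{\theta^\top a}$ has

- mean $v\theta+O(\|\theta\|^3)$,
- second moment $Mv+O(\|\theta\|^2)$,
- divergence $v\|\theta\|^2/2+O(\|\theta\|^4)$ from $\phi_0$.

Under $r_t$, the entry $G_{HH}$ thus changes by some $\delta_t=O(t^2)$. Also $G_{hH}=O(t^3)$ for $h<H$, and $\hat a_H=tv(1-\rho)x+O(t^3)$. Up to $O(t^4)$, the three terms of Eq.(5) change by
$$\frac{t^2v(1-\rho)}2-\frac{\beta\delta_t}2,\qquad\frac{\beta\delta_t}2,\qquad-\frac{t^2v(1-\rho)^2\gamma^2}{2M},$$
respectively. Consequently,
$$\Psi(r_t)-\Psi(r)=\frac{t^2v(1-\rho)}2\Big(1-\frac{\gamma^2(1-\rho)}M\Big)+O(t^4).$$
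By (7), this is negative for small $t\ne0$, which contradicts optimality.

*Part 3.* If $\Delta=0$, Lemma 1 gives a column-wise independent global solution with orthogonal $\hat a_h$. Since $\operatorname{rank}\hat A\le R<H$, one of these means is zero. That column is pruned, contradicting Part 2.

Finally, $\Lambda$ enters (1) only through $\frac12\operatorname{tr}(\Lambda K)$. This term is non-negative and tends to zero pointwise as $\Lambda\to0$. Both infima therefore converge to their values at $\Lambda=0$, and so does $\Delta$. □

For a Gaussian prior, $\Sigma_C$ is constant, and (7) becomes an equality when $\rho>0$. The Gaussian solution is thus marginally stable in this direction, which explains why any amount of mixing destroys it.

(Proof of Theorem 1) Sufficiency is Theorem 1 of [7]. Conversely, suppose $\Delta\equiv0$. By Theorem 2, $\phi_M$ is isotropic for all $M>L$, and hence for all $M$.

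An infinite random sequence whose initial segments are all isotropic is a mixture of i.i.d. $\mathcal N(0,c)$ sequences over some law $\nu$ on $[0,\infty)$ [3, 12]. Since densities exist, $\nu(\{0\})=0$. By monotone convergence,
$$(2\pi)^{-L/2}\langle c^{-L/2}\rangle_\nu=\operatorname{ess\,sup}\phi_L<\infty.$$
Take $M=L+1$ and a rank-one $Y$ with singular value above $\sqrt M$. Part 3 of Theorem 3 shows that $\nu$ must be a point mass. □

## 4 Lower Bounds on the Loss

We now show that $\Delta$ can be large, using one isotropic prior with tails heavier than Gaussian and one with lighter tails.

### 4.1 Heavy Tails

**Theorem 4** *Fix positive integers with $H=nR\le L$, and let $\Lambda=\lambda I$ with $\lambda\ge0$. Let $\phi$ be the scale mixture whose $\nu$ is the gamma law with mean one and fixed shape $k\ge L$. Let $Y$ have $R$ singular values equal to $2\sqrt M$ and the rest zero. Then*
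$$\liminf_{M\to\infty}\Delta\ge R\big(\tfrac12\log n-3\lambda\big).$$

For $n=3$ and $\lambda\le0.1$, the bound exceeds $0.08H$. It does not depend on $k$, although $\nu$ approaches a point mass as $k$ grows. VBMF gains by sharing each signal among $n$ columns, which averages their random scales.

(Proof) Put
$$\ell=L/2,\qquad c_*=1-\ell/k\ge\tfrac12,\qquad J(k)=k^ke^{-k}/\Gamma(k).$$
Writing $\nu(c)$ for the gamma density, direct maximization gives
$$P:=\max_{t>0}t^\ell\langle e^{-tc}\rangle_\nu=\ell^\ell c_*^{k-\ell},\qquad\max_{c>0}c^{1-\ell}\nu(c)=(e/\ell)^\ell PJ(k).\tag{8}$$
The first maximum is attained at $t_*=\ell/c_*$.

*Step 1: one column.* Let $f(\gamma)$ be the minimum of (1) for $H=1$, $\Lambda=0$, and a matrix of rank at most one with norm $\gamma$. By Eq.(3),
$$e^{-f(\gamma)}=\sup_{0<s\le\beta}s^\ell\Big\langle(1+c\beta)^{-M/2}\exp\Big(-\frac{\gamma^2(1+cs)}{2(1+c\beta)}\Big)\Big\rangle_\nu.\tag{9}$$
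Write $f_0=f(0)$, for which $\beta=s$ is optimal. By Dini's theorem, $y^\ell(1+2y/M)^{-M/2}\to y^\ell e^{-y}$ uniformly on $[0,\infty]$. Since $\langle c^{-\ell}\rangle_\nu<\infty$, substituting $s=2t/M$ gives
$$e^{-f_0}=(1+o(1))(2/M)^\ell P.\tag{10}$$
Applying $ye^{-y}\le e^{-1}$ in Eq.(9), with $y=(1+cs)/(1+c\beta)$, gives
$$f(\sqrt M)\ge f_0+M/2.\tag{11}$$

Next let $\gamma^2=M/(1-\rho)$, with $\rho$ in a compact subset of $(0,1)$, and put
$$Q_\rho(x)=\tfrac12\log(1+x)+\frac1{2(1-\rho)(1+x)}.$$
This function has its unique minimum $\frac12(1-\log(1-\rho))$ at $x_\rho=\rho/(1-\rho)$, where $Q_\rho''=(1-\rho)^2/2$. Maximizing over $s>0$ inside the expectation in Eq.(9), with $x=c\beta$, we get
$$e^{-f(\gamma)}\le\Big(\frac{2\ell}{eM}\Big)^\ell\sup_\beta\big\langle c^{-\ell}\{(1-\rho)(1+x)\}^\ell e^{-MQ_\rho(x)}\big\rangle_\nu.$$
The region $x<x_\rho/2$ is exponentially negligible, uniformly in $\beta$. On the rest, write $c^{-\ell}\nu(c)\,dc=c^{1-\ell}\nu(c)\,dx/x$ and use Eq.(8). The resulting integral does not depend on $\beta$. Laplace's method and Eq.(10) give, uniformly in $\rho$,
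$$f(\gamma)\ge f_0+\tfrac M2(1-\log(1-\rho))+E_k(\rho)-o(1),\qquad E_k(\rho)=\log\frac{\rho\sqrt M}{\sqrt{4\pi}\,J(k)}.\tag{12}$$

*Step 2: lower bound for simpleVB.* We may take $\lambda=0$, since this only decreases $F$. A column-wise independent trial has $F=\sum_he_h+\frac12\|Y-\hat B\hat A^\top\|^2$, where
$$e_h=\mathrm{KL}(r_h\|\phi)-\ell\log S_{hh}+\tfrac12G_{hh}S_{hh}+\tfrac12(G_{hh}-\|\hat a_h\|^2)\|\hat b_h\|^2.$$
Let $\psi(g)$ be the infimum of $e_h-f_0$ subject to $\|\hat a_h\|\|\hat b_h\|=g$. Shrinking $\hat b_h$ shows that $\psi$ is non-decreasing. By isotropy, for every $\gamma\ge0$,
$$\psi(g)\ge f(\gamma)-f_0-\tfrac12(\gamma-g)^2.$$

For $g\le\sqrt M/2$, inequality (11) gives $\psi(g)\ge\frac34\sqrt Mg$. For $g\in[\sqrt M/2,2\sqrt M]$, define $\rho$ by $g=\rho\sqrt{M/(1-\rho)}$. Then (12) gives
$$\psi(g)\ge\eta(g):=\tfrac M2(\rho-\log(1-\rho))+E_k(\rho)-\varepsilon_M,$$
where $\varepsilon_M\to0$ does not depend on $g$.

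The first term of $\eta$ vanishes at $g=0$, and its derivative in $g$ is $\sqrt{M(1-\rho)}$. This derivative is decreasing and at least $\sqrt M-g$. Also, $\rho$ is increasing and concave in $g$. Hence $\eta$ is increasing and concave, and $\eta(\sqrt M/2)>3M/8$ for large $M$. It follows that
$$\chi(g)=\begin{cases}\frac34\sqrt Mg,&g\le\sqrt M/2,\\ \min\{\frac34\sqrt Mg,\ \eta(\min(g,2\sqrt M))\},&g>\sqrt M/2\end{cases}$$
is concave and non-decreasing, with $\chi(0)=0$ and $\chi\le\psi$.

For such a function, the sum $\sum_i\chi(\gamma_i(X))$ over the singular values of $X$ is subadditive in $X$ [11, 13]. Further, $\|Y-X\|^2\ge\sum_i(\gamma_i(Y)-\gamma_i(X))^2$ [6]. Applying both facts to $X=\sum_h\hat b_h\hat a_h^\top$ gives
$$F^{\rm simple}\ge Hf_0+R\min_{g\ge0}\{\chi(g)+\tfrac12(2\sqrt M-g)^2\}.$$
On the linear branch, the expression in braces is at least $39M/32$. On the other branch, its part of order $M$ has the unique minimizer $\rho=3/4$, with value $\frac M2(1+\log4)<39M/32$. Therefore
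$$F^{\rm simple}\ge Hf_0+R\{\tfrac M2(1+\log4)+E_k(3/4)\}-o(1).\tag{13}$$

*Step 3: upper bound for VB.* Split the columns into $R$ groups of size $n$. In group $i$, set $\hat b_h=bu_i$, where $u_i$ is the $i$-th left singular vector of $Y$ and $nb^2=3/c_*$. Set $S=sI$ with $s=2t_*/M$. Then $K$ is block diagonal, and Eq.(3) gives
$$e^{-\Phi/R}=e^{-\lambda n(b^2+s)/2}s^{n\ell}\Big\langle e^{-MQ_{3/4}(x)}\prod_{h=1}^n(1+sc_h)^{-M/2}\Big\rangle_{\nu^{\otimes n}},\qquad x=b^2\sum_{h=1}^n\frac{c_h}{1+sc_h}.$$
We bound $(1+sc_h)^{-M/2}$ below by $e^{-t_*c_h}$. Under the law tilted by these factors, $x'=b^2\sum_hc_h$ is gamma with shape $nk$ and mean $3$. Its density at $x_{3/4}=3$ is $J(nk)/3$.

For fixed $T$, on $|x'-3|\le T/\sqrt M$ we have $x=x'+O(1/M)$, so $MQ_{3/4}(x)=MQ_{3/4}(x')+o(1)$. Restrict the expectation to this event, and let $M\to\infty$ and then $T\to\infty$. With Eq.(10), this gives
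$$F^{\rm VB}\le Hf_0+R\Big\{\tfrac M2(1+\log4)+E_{nk}(3/4)+\frac{3\lambda}{2c_*}\Big\}+o(1).$$
Subtracting from (13) and using $c_*\ge1/2$, we obtain
$$\liminf_{M\to\infty}\Delta\ge R\Big\{\log\frac{J(nk)}{J(k)}-3\lambda\Big\}.$$
By Binet's formula, the remainder in Stirling's approximation of $\log\Gamma(k)$ is decreasing. So $J(k)/\sqrt k$ is increasing, and $J(nk)/J(k)\ge\sqrt n$. □

### 4.2 Light Tails

**Theorem 5** *Fix $L$, $M$, $H\ge2$ and $\kappa>2$. Let $\phi(a)\propto e^{-\|a\|^\kappa}$, $\Lambda=I$, and $Y=\gamma uv^\top$ with unit vectors $u,v$. As $\gamma\to\infty$,*
$$\frac{2L(H-1)}{\kappa+2}\log\gamma-O(1)\le\Delta\le O(\log\gamma).$$

(Proof) Up to a constant, $F$ equals $\langle\mathcal E\rangle$ minus the entropy of $rr_B$, where
$$\mathcal E=\tfrac12\|Y-BA^\top\|^2+\sum_h\|a_h\|^\kappa+\tfrac12\|B\|^2.$$
Define $\xi,z>0$ by $z^2=\kappa\xi^{\kappa-2}$ and $\gamma=z(1+H\xi^2)$. Then $\xi\asymp\gamma^{2/(\kappa+2)}$.

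Using $\frac12\|Y-BA^\top\|^2\ge z(\gamma-u^\top BA^\top v)-z^2/2$ and completing squares, we get
$$\mathcal E\ge\mathcal E_0+\sum_h\Big\{U(a_h)+\tfrac{z^2}2\|a_h-(v^\top a_h)v\|^2+\tfrac12\|b_h-z(v^\top a_h)u\|^2\Big\},\tag{14}$$
where
$$U(a)=\|a\|^\kappa-\tfrac{z^2}2\|a\|^2+(\tfrac\kappa2-1)\xi^\kappa\ge0,\qquad\mathcal E_0=z\gamma-\tfrac{z^2}2-H(\tfrac\kappa2-1)\xi^\kappa=O(\xi^\kappa).$$
The value $\mathcal E_0$ is attained at $a_h=\xi v$, $b_h=z\xi u$. Place independent Gaussians there, with variance a sufficiently large negative power of $\xi$. This gives $F^{\rm simple}\le\mathcal E_0+O(\log\xi)$.

Gibbs' inequality, applied to the density proportional to $\exp\{-\xi^{-\kappa}(\sum_h\|a_h\|^\kappa+\frac12\|B\|^2)\}$, shows that every trial satisfies
$$F\ge(1-\xi^{-\kappa})\langle\mathcal E\rangle-O(\log\xi).$$
Hence $F^{\rm VB}\ge\mathcal E_0-O(\log\xi)$, which proves the upper bound.

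Now take a column-wise independent trial with $F\le F^{\rm simple}+1$. It has $\langle\mathcal E\rangle-\mathcal E_0=O(\log\xi)$, so each term in braces in (14) has expectation $O(\log\xi)$. The bound on $\langle U(a_h)\rangle$ implies
$$G_{hh}\ge(1-2/\kappa-o(1))\xi^2.$$
Since $a_h$ and $b_h$ are independent, the last term in braces has expectation at least $\frac{z^2}2\operatorname{Var}(v^\top a_h)$. With $\mu=\hat A^\top v$, the last two terms together give
$$\langle\|a_h-\mu_hv\|^2\rangle=O(z^{-2}\log\xi)=o(1).$$
Thus $G=\mu\mu^\top+D$, where $D=\langle(A-v\mu^\top)^\top(A-v\mu^\top)\rangle\preceq I$ for large $\gamma$. Consequently,
$$|G+I|\le2^{H-1}(2+\|\mu\|^2)=O(\max_hG_{hh}).$$
Replacing the diagonal $S$ by $L(G+I)^{-1}$ lowers (1) by at least
$$\frac L2\log\frac{\prod_h(G_{hh}+1)}{|G+I|}\ge L(H-1)\log\xi-O(1).$$
This proves the lower bound. □

For $0<\kappa<2$, the function $t\mapsto e^{-t^{\kappa/2}}$ is completely monotone. So $\phi\propto e^{-\|a\|^\kappa}$ is a non-degenerate scale mixture [12]. It is bounded, which gives $\langle c^{-M/2}\rangle_\nu<\infty$. Combining Theorems 3 and 5 with [7] yields a characterization at a single matrix size.

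**Corollary 1** *Fix $2\le H\le L<M$, and let $\phi\propto e^{-\|a\|^\kappa}$ with $\kappa>0$. Then $\Delta=0$ for all $Y$ and all $\Lambda\succ0$ if and only if $\kappa=2$.*

## 5 Conclusion and Discussion

With Gaussian loadings, we have shown that the theorem of [7] extends to no other score prior that is consistent across sample sizes and has bounded densities. Independent, isotropic columns and a fully observed matrix are not enough.

Scale mixtures are usually chosen to encourage sparsity. In the setting of Theorem 3 they have the opposite effect on columns. The rank of the estimate stays at most $R$, but no column is pruned once $R\ge1$. Dimensionality should then be read from the rank of the estimate, since counting unpruned columns always returns $H$.

Our results treat the noise variance and the hyperparameters as given. Three questions remain open. The first is whether column-wise independence survives a scale mixture on the shorter factor $B$ when $A$ is Gaussian. The second concerns mixtures with $\langle c^{-L/2}\rangle_\nu=\infty$, such as the horseshoe, which Theorem 3 does not cover. The third is to classify all isotropic priors at one fixed $M$, where scale mixtures are no longer the only candidates.
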